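# Statistical Parity of Entire Histories

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that satisfies statistical parity on every trial can still disclose protected characteristics, because what it learns from one person changes how it treats later ones. We ask whether a contextual bandit algorithm can make its *entire sequence of actions* exactly independent of the protected characteristics, and we determine the minimax regret for every known finite population. If the groups have different context distributions with a common support, the whole sequence of characteristics can be hidden. The optimal regret is then $\Theta(\sqrt T)$ for stationary losses and $\Theta(T^{2/3})$ for adversarial losses. Both rates are attained by an efficient meta-algorithm that wraps a learner with per-trial parity. If the supports differ, hiding even one person at a time forces linear regret for adversarial losses. For stationary losses, however, every set of $k$ people can be hidden exactly, with optimal regret $\tilde\Theta(\sqrt T+k)$. For general expert classes we give bounds that do not depend on the number of contexts, together with matching lower bounds.

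## 1 Introduction

A policy has *statistical parity* [9] if the action it selects for a random individual is independent of that individual's protected characteristic. This is a privacy guarantee as well as a fairness guarantee: someone who sees the action learns nothing about the characteristic. Pasteris, Hicks and Mavroudis [16] gave both motivations for SPEW, an efficient contextual bandit algorithm that has exact parity on each trial and the regret of EXP4 [3].

An observer, however, usually sees more than one action. Suppose a clinic learns which treatments work, and its referrals are visible. If a treatment works in only one group, its later popularity reveals who received it earlier. The problem is sharper in the cyber defence example of [16], where the choice of defensive agent should conceal an attribute of a system. An attacker can watch the same system for many trials, and per-trial parity does not constrain the joint distribution of what is seen.

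In this paper we require parity of the whole history. An algorithm is *$k$-secret* if its sequence of $T$ actions is independent of the characteristics of any $k$ individuals. It is *perfectly secret*, in the sense of Shannon [18], if this holds with $k=T$. No error term is allowed, and the guarantee must hold although the losses are unknown to the learner.

We show that the cost is governed by the *overlap* $\kappa\in[0,1]$ of the groups' context distributions, and by whether the losses may change over time.

| Context distributions | Stationary losses | Adversarial losses |
|---|---|---|
| identical ($\kappa=1$) | $\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ |
| different, same support ($0<\kappa<1$) | $\Theta(\sqrt T)$ | $\Theta(T^{2/3})$ |
| different supports ($\kappa=0$) | $\tilde\Theta(\sqrt T+k)$ | $\Theta(T)$ |

*Table 1: Minimax regret of $k$-secret learning, for every finite population and all $1\le k\le T$.*

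With stationary losses and overlapping groups, an algorithm can therefore learn at the usual rate while leaking nothing at all. Even when the context reveals the characteristic, every set of $\sqrt T$ individuals can be hidden at a logarithmic price. With adversarial losses, in contrast, every algorithm with $\sqrt T$ regret, including SPEW, leaks the characteristic of some individual whenever $\kappa<1$. To our knowledge, no earlier bandit algorithm achieves exact independence of this kind, with sublinear regret against fair policies, when contexts are correlated with the characteristic.

The natural ways of concealing the characteristic do not give these results. Deleting it fails because the context is correlated with it. Differential privacy gives small leakage, but at zero leakage it forbids learning. Rejection sampling can make the training data independent of the characteristic, but the learner must then treat some people as if they belonged to another group. This costs $T^{2/3}$, which we prove is unavoidable for adversarial losses. Finally, one could keep a fixed number of records from each group. But a quota is sometimes missed, and that event leaks.

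Our two algorithms remove this last obstacle in different ways. QUIP (Queues Imitating Probes) learns from stored records, and uses rejection sampling only when a record is missing. The two procedures are arranged to have exactly the same visible distribution. GEL (Gated Epoch Learner) handles populations where rejection sampling is impossible. It hides a missed quota inside a larger, still rare, event that is invariant under a Reed–Solomon code.

Related work, and the sources of the techniques that we borrow, are discussed in Appendix A.

## 2 Notation

We write $[n]:=\{1,\dots,n\}$ and $z_+:=\max\{z,0\}$. The indicator of a predicate $E$ is $\mathbb 1[E]$. For a function $f$ of several arguments, $f(z,\circ)$ is the function obtained by fixing the first. The notations $\tilde{\mathcal O}$ and $\tilde\Theta$ hide powers of $\ln(MKT)$, with $M$ and $K$ as defined next.

## 3 Problem Description

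There are finite sets $\mathcal C$, $\mathcal V$ and $\mathcal A$ of *protected characteristics*, *contexts* and *actions*, with sizes $M\ge2$, $N$ and $K\ge2$. The learner knows the horizon $T\ge 2$ and the *population*, a distribution $\rho(c,v)=p(c)\mu_c(v)$. We assume that $p(c)>0$ for all $c$, and that $\bar\mu(v):=\sum_c\rho(c,v)>0$ for all $v$. The *overlap* is
$$\kappa:=\min_{c,v}\ \mu_c(v)/\bar\mu(v).$$

An *environment* is an unknown family of distributions $\nu_t(v,a)$ on $[0,1]$, with means $\ell_t(v,a)$, fixed in advance. It is *stationary* if $\nu_t$ does not depend on $t$. The *adversarial* setting allows all environments. On trial $t\in[T]$:

1. A fresh pair $(c_t,v_t)$ is drawn from $\rho$ and shown to the learner.
2. The learner selects $a_t\in\mathcal A$.
3. The learner observes a loss $y_t$ drawn from $\nu_t(v_t,a_t)$.

Losses that depend directly on the characteristic are covered by including the characteristic in the context, in which case $\kappa=0$.

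**Definition 3.1.** An algorithm is *$k$-secret* in an environment if $(a_1,\dots,a_T)$ is independent of $(c_t)_{t\in S}$ for every $S\subseteq[T]$ with $|S|\le k$. It is *perfectly secret* if it is $T$-secret.

Under perfect secrecy the actions have the same distribution given every sequence of characteristics, including the constant sequences. The guarantee thus holds whatever the observer believes about that sequence.

A *policy* $\pi$ gives a distribution $\pi(c,v,\circ)$ on $\mathcal A$ for each $(c,v)$. We call it *fair* if it has statistical parity, meaning that
$$q_\pi(a):=\sum_v\mu_c(v)\pi(c,v,a)$$
does not depend on $c$. Its expected loss is $L_t(\pi):=\sum_{c,v,a}\rho(c,v)\pi(c,v,a)\ell_t(v,a)$. In stationary environments we drop the subscript $t$.

Let $\mathcal H\subseteq\mathcal A^{\mathcal V}$ be a set of *experts* that contains the constant functions, and let $\Phi:=M\ln|\mathcal H|$. Let $\mathcal F$ be the set of fair policies in which each $\pi(c,\circ,\circ)$ is a mixture of experts. The *regret* is
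$$\mathbb E\sum_{t\in[T]}y_t-\min_{\tilde\pi\in\mathcal F}\sum_{t\in[T]}L_t(\tilde\pi).$$

## 4 The Algorithm

Throughout this section $\kappa>0$.

### 4.1 The base algorithm

A *record* is a tuple $(d,v,a,y)\in\mathcal C\times\mathcal V\times\mathcal A\times[0,1]$. A *base algorithm* holds a fair policy, determined by its random seed and the records fed to it so far. Our main example is SPEW, run on the context set $\mathcal V$ with the uniform prior on $\mathcal H$.

**Fact 4.1** ([16], Theorem 4.1). *Every policy of SPEW is fair. With learning rate $\hat\eta$, on any fixed sequence of $n$ characteristics, contexts and loss vectors, its expected regret against any $\tilde\pi\in\mathcal F$ is $\mathcal O(\hat\eta Kn+\Phi/\hat\eta)$.*

### 4.2 Input and output

QUIP takes a base algorithm, a rate $0<\gamma\le\kappa/8$ and a *mode*. It partitions $\mathcal C\times\mathcal V\times\mathcal A$ into *cells* and keeps an initially empty queue of records for each cell.

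- In *plain* mode the cells are singletons and nothing is ever stored.
- In *fine* mode the cells are singletons.
- In *coarse* mode the cells are the sets $\{d\}\times\mathcal V\times\{a\}$. All queues are emptied whenever the base algorithm changes its policy.

On each trial QUIP selects an action and feeds at most one record to the base algorithm.

### 4.3 Pseudocode

On trial $t$ let $\pi$ be the policy of the base algorithm, $q:=q_\pi$ and $P(d,v,a):=\rho(d,v)\pi(d,v,a)$. Let $\mathcal Z$ be the union of the cells with empty queues. After receiving $(c_t,v_t)$, define
$$s(v):=\frac{\gamma}{\mu_{c_t}(v)}\sum_{d,a:\,(d,v,a)\in\mathcal Z}P(d,v,a),\qquad z(a):=\gamma\sum_{d,v:\,(d,v,a)\in\mathcal Z}P(d,v,a),$$
$$u(a):=q(a)-z(a),\qquad w(a):=\sum_v\mu_{c_t}(v)(1-s(v))\pi(c_t,v,a),$$
and $r(a):=\min\{1,u(a)/w(a)\}$, with $r(a):=1$ if $w(a)=0$. Then do the following.

1. **Probe.** Pick at most one pair $(d,a)$ with $(d,v_t,a)\in\mathcal Z$, each with probability $\gamma P(d,v_t,a)/\mu_{c_t}(v_t)$. If a pair is picked, play $a$, feed $(d,v_t,a,y_t)$ to the base algorithm and end the trial.
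2. **Act.** Draw $b$ from $\pi(c_t,v_t,\circ)$. With probability $r(b)$ *keep* it, setting $a_t:=b$. Otherwise draw $a_t$ with probability proportional to $(u-w)_+$. Play $a_t$.
3. **Withdraw.** Pick at most one cell $\mathcal Y$ that has action $a_t$ and a non-empty queue, each with probability $\gamma P(\mathcal Y)/u(a_t)$. If a cell is picked, remove its oldest record.
4. **Store.** If the mode is not plain and $b$ was kept, then with probability $1/\big(2(1-s(v_t))r(b)\big)$ append $(c_t,v_t,a_t,y_t)$ to the queue of its cell.
5. **Feed.** If a record was removed in step 3, feed it to the base algorithm.

### 4.4 Description

A probe treats the current individual as a member of a fictitious group $d$. It produces each triple in $\mathcal Z$ with probability $\gamma P$, whatever the true characteristic is. Probing distorts the contexts of the remaining trials, and step 2 corrects the effect of this on the actions.

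A withdrawal produces the triples outside $\mathcal Z$, also with probability $\gamma P$. The lengths of the queues depend heavily on past characteristics. But they determine only *how* a record is obtained. The joint distribution of the record and the visible action is the same in every state of the queues.

Only probes cause QUIP to depart from the base policy. In the fine and coarse modes records are stored at least four times as fast as they are requested, so probes are rare.

### 4.5 Performance

**Theorem 4.2.** *Let $\kappa>0$. When SPEW is the base algorithm, give it the learning rate $\hat\eta=\sqrt{\Phi/(\gamma KT)}$.*

*(a) In plain mode, with SPEW and $\gamma=\min\{\kappa/8,(K\Phi/T)^{1/3}\}$, QUIP is perfectly secret in every environment and has regret*
$$\mathcal O\left((K\Phi)^{1/3}T^{2/3}+\sqrt{KT\Phi/\kappa}\right).$$

*(b) In fine mode, with SPEW and $\gamma=\kappa/8$, QUIP is perfectly secret in every stationary environment, and there has regret $\mathcal O\big(\sqrt{KT\Phi/\kappa}+MNK\big)$.*

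*(c) In coarse mode, with $\gamma=\kappa/8$ and the algorithm of Section 5 (with $k=1$) as its base, QUIP is perfectly secret in every stationary environment, and there has regret $\tilde{\mathcal O}\big(\sqrt{KT\Phi/\kappa}\big)$.*

*In each case QUIP adds $\mathcal O(MNK)$ time per trial to that of the base algorithm.*

The proof is in Appendix B.1.

## 5 Populations without Overlap

We now allow any population. Fix $k\in[T]$ and a prime $Q\in[9T^2,18T^2]$, and let
$$\tau:=96k\ln(MKQ),\qquad\Gamma:=\Phi+\ln(2T^2).$$
For fair $\pi$ define the barrier
$$D(\pi):=-\frac1{2K}\sum_a\Big(\ln q_\pi(a)+\sum_{c,v}\rho(c,v)\ln\pi(c,v,a)\Big).$$
Sums weighted by $\rho$ are always taken over its support.

### 5.1 Pseudocode

GEL runs in epochs $m=1,2,\dots$ until trial $T$. Epoch $m$ has $n=2^m$ trials and uses one policy $\pi_m\in\mathcal F$, with $\pi_1$ uniform. Put
$$q:=q_{\pi_m},\qquad\lambda:=\sqrt{\Gamma/(Kn)},\qquad\epsilon_m:=24\sqrt{K\Gamma/n}+2MK\tau/n.$$
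A pair $(d,a)\in\mathcal C\times\mathcal A$ is *heavy* if $np(d)q(a)\ge\tau$. To *discard* the epoch is to set $\pi_{m+1}:=\pi_m$ and skip the remaining steps. At the end of the epoch GEL does the following.

1. **Form blocks.** For each action $a$ in a heavy pair let $h_a:=\lfloor nq(a)/(6k)\rfloor$. If any such $a$ was played fewer than $3kh_a$ times, discard. Otherwise deal the first $3kh_a$ plays of each such $a$, in order, into blocks $1,\dots,3k$, giving $h_a$ to each block.
2. **Label blocks.** The *quota* of a heavy pair is $\lceil p(d)h_a/2\rceil$. A block is *complete* if, for each heavy pair, its number of trials with $(c_t,a_t)=(d,a)$ reaches the quota. Let $\beta$ be the probability that a block is incomplete when its characteristics are i.i.d. from $p$. Give each block $i$ a label $X_i\in\mathbb F_Q$. An incomplete block gets $0$. A complete block gets $0$ with probability $(1/Q-\beta)/(1-\beta)$, and otherwise a uniform non-zero label.
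3. **Gate.** Discard if some polynomial $f$ over $\mathbb F_Q$ of degree less than $k$ has $f(i)=X_i$ for at least $2k$ values $i\in[3k]$.
4. **Release.** From each of the first $k$ complete blocks, take the earliest trials that fill the quota of each heavy pair. This gives each heavy pair a list $\mathcal R(d,a)$ of $n_{d,a}:=k\lceil p(d)h_a/2\rceil$ observations $(v,y)$. Their trial numbers are forgotten.
5. **Update.** Set
$$\hat L(\pi):=\sum_{(d,a)\text{ heavy}}\frac{p(d)q(a)}{n_{d,a}}\sum_{(v,y)\in\mathcal R(d,a)}\frac{\pi(d,v,a)\,y}{\pi_m(d,v,a)+\lambda},$$
$$\pi_{m+1}\in\operatorname*{argmin}_{\pi\in\mathcal F}\ \hat L(\pi)+6\epsilon_mD(\pi).$$

### 5.2 Description

Taking $f=0$ shows that an epoch which passes the gate has more than $k$ complete blocks, so step 4 is always possible. Allowing the other polynomials makes the gate independent of any $k$ labels. The test is unique decoding of a Reed–Solomon code, and takes polynomial time.

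Data from pairs that are not heavy are thrown away. The terms $\ln q_\pi(a)$ in the barrier keep the cost of doing so additive.

### 5.3 Performance

**Theorem 5.1.** *For every population, GEL is $k$-secret in every stationary environment. In such an environment, for every $n\le T$, its regret over the first $n$ trials is*
$$\mathcal O\left(\sqrt{Kn(\Phi+\ln T)}+MKk\ln^2(MKT)\right).$$

The proof is in Appendix B.2.

## 6 Optimality

For a class of environments, the *minimax regret of $k$-secret learning* is the least worst-case regret on that class among algorithms that are $k$-secret throughout the class. Our main theorem gives its order for each individual population.

**Theorem 6.1.** *Fix any population $\rho$ and any $K\ge2$, and let $\mathcal H=\mathcal A^{\mathcal V}$. The minimax regret of $k$-secret learning is given by Table 1, uniformly over $k\in[T]$, with constants that depend only on $\rho$ and $K$.*

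The environments that witness the $T^{2/3}$ lower bound are themselves stationary. The price is paid for a secrecy guarantee that would survive if the losses changed.

The dependence of our bounds on the other parameters is also necessary.

**Theorem 6.2.** *The following hold with absolute constants.*

*(a) Let $K\ge3$, $\kappa\in(0,1/2]$, and let $J\ge\max\{K,T^2\}$ be an integer. There is a population with two groups and overlap $\kappa$, and an expert class with $\Phi=\Theta(\ln J)$, for which the minimax regret of perfectly secret learning is*
$$\Omega\left(\min\big\{T,\sqrt{KT\Phi/\kappa}\big\}\right)$$
*for stationary losses, and*
$$\Omega\left(\min\big\{T,(K\Phi)^{1/3}T^{2/3}+\sqrt{KT\Phi/\kappa}\big\}\right)$$
*for adversarial losses.*

*(b) Let $p$ be uniform, $v_t=c_t$ and $5^k\ge4M$. The minimax regret of $k$-secret learning for stationary losses is $\Omega(\min\{T,MKk\})$, even if $\mathcal H$ contains only the constant functions.*

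Finally, knowledge of the population cannot be replaced by approximate knowledge.

**Theorem 6.3.** *Let $N\ge2$. Suppose that a single algorithm is $1$-secret in every stationary environment, for every population in a non-empty open subset of the simplex. Then its regret is at least $T/2$ in some stationary environment.*

These theorems are proved in Appendices B.3 to B.5.

Our results have three further limits. The observer sees the actions but not the contexts or losses. The regret bounds assume that individuals are drawn from $\rho$, whereas the bound of [16] allows any sequence of individuals. Lastly, GEL solves a convex program over $\mathcal F$ in each epoch, and we do not claim that an efficient HEDGE implementation suffices for this.

## A Literature Review

The closest work is [16], which supplies our setting, our comparators and our main base algorithm. Its guarantee concerns each policy separately. So does that of [20], which finds the minimax regret under a Lipschitz fairness constraint.

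Exact independence between a release and a secret is called perfect privacy in information theory [6], and is the zero-leakage case of Pufferfish privacy [13]. The perfect sample privacy of [17] requires a release to be independent of each entry of a dataset, and is the offline analogue of $1$-secrecy. There the mechanism is computed from the full joint distribution and makes one release. Here the losses are unknown, and the visible actions determine which data are collected.

Differentially private bandits [2, 19, 21] protect whole records in the worst case, with positive leakage. The work [11] studies fair batch learning with differential privacy for the protected characteristic alone. These guarantees are incomparable with ours, which is exact but distributional.

We borrow several tools. Simulating a bandit learner by rejection sampling appears in [15], and feeding one from queues appears in [12]. The use of linear codes to make a function independent of any few inputs comes from [5, 8]. The induction in Lemma B.6 follows [1], and the shifted denominator in $\hat L$ is from [14]. The paired actions with a planted expert in Appendix B.4 follow [7, 10]. The rates $\sqrt T$, $T^{2/3}$ and $T$ are those of partial monitoring [4], and our $T^{2/3}$ bound uses the same tension between informative and cheap actions. In our problem that tension is created by secrecy, through Lemmas B.8 and B.9.

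## B Analysis

The lemmas stated here are proved in Appendix C.

### B.1 Proof of Theorem 4.2

In the fine and coarse modes we assume that the environment is stationary.

Let $\mathcal G_t$ be generated by the seed of the base algorithm and the following data from each trial up to $t$: the characteristic, the action, whether there was a probe, the record fed (if any), and the cell stored to (if any). The queue lengths and the base policy $\pi_t$ at the start of trial $t$ are determined by $\mathcal G_{t-1}$. For the analysis we imagine that $b$ is drawn on probes too.

**Lemma B.1.** *All probabilities in the pseudocode are valid. Given $\mathcal G_{t-1}$ and $c_t$:*

*(i) a probe with action $a$ has probability $z(a)$, and a non-probe with action $a$ has probability $u(a)$;*

*(ii) $\mathbb P[a_t\ne b]\le2\,\mathbb P[\text{probe}]$;*

*(iii) outside plain mode, the triple $(c_t,v,a)$ is stored with probability $\mu_{c_t}(v)\pi_t(c_t,v,a)/2$.*

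**Lemma B.2.** *Given $\mathcal G_{t-1}$ and $c_t$, the action and the fed record have the following distribution. With probability $\gamma$, a record $(d,v,a,y)$ with $(d,v,a)\sim P$ and $y\sim\nu_t(v,a)$ is fed, and $a_t=a$. Otherwise nothing is fed and $a_t\sim q$.*

**Lemma B.3.** *The expected number of probes is $\gamma T$ in plain mode and at most $4\gamma MNK$ in fine mode. In coarse mode it is at most $4\gamma MK(1+j)$ if the base policy changes at most $j$ times.*

The distribution in Lemma B.2 depends on the past only through the seed and the records already fed. Future characteristics are independent of everything up to the end of trial $t$. Hence the sequence of actions and fed records has the same distribution given every sequence of characteristics. This is perfect secrecy.

Lemma B.2 also shows that the set $\mathcal T$ of trials on which a record is fed contains each $t$ with probability $\gamma$, independently of the past. Given $\mathcal T$, the base algorithm experiences exactly the protocol of Section 3 in the environment $(\nu_t)_{t\in\mathcal T}$. Since $\mathbb E[\ell_t(v_t,b)\mid\mathcal G_{t-1}]=L_t(\pi_t)$, Lemma B.1(ii) bounds the regret against $\tilde\pi$ by
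$$\frac1\gamma\,\mathbb E\sum_{t\in\mathcal T}\big(L_t(\pi_t)-L_t(\tilde\pi)\big)+2\,\mathbb E[\text{number of probes}].\tag{1}$$

For SPEW, draw its individuals and loss vectors in advance and apply Fact 4.1. The first term of (1) is
$$\mathcal O\big(\hat\eta KT+\Phi/(\gamma\hat\eta)\big)=\mathcal O\big(\sqrt{KT\Phi/\gamma}\big).$$
Together with Lemma B.3 this proves (a) and (b).

GEL changes its policy at most $\log_2T$ times. By Theorem 5.1 and Jensen's inequality, (1) is then
$$\mathcal O\big(\sqrt{KT\Gamma/\kappa}+MK\ln^2(MKT)/\kappa\big).$$
The regret is also at most $T$. Using $\min\{T,x\}\le\sqrt{Tx}$ and $\Phi\ge M\ln2$ gives (c).

All quantities in the pseudocode are computed by a constant number of passes over $\mathcal C\times\mathcal V\times\mathcal A$, which gives the running time. ∎

### B.2 Proof of Theorem 5.1

The *outcome* of an epoch consists of its actions together with either the released lists or the fact that it was discarded. For an unfinished final epoch it consists of the actions alone.

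**Lemma B.4.** *We have $\beta\le1/Q$. Given all earlier epochs, the outcome of an epoch is independent of the characteristics of any $k$ of its trials, and the epoch is discarded with probability at most $1/T^2$. Given also that it is not discarded, the released observations are independent. Those in $\mathcal R(d,a)$ have $v\sim\mu_d(\circ)\pi_m(d,\circ,a)/q(a)$ and $y\sim\nu(v,a)$.*

Fix $S$ with $|S|\le k$. The policy of an epoch is a function of the earlier outcomes. So, given the past, the outcome and the epoch's characteristics in $S$ have a product distribution. Its first factor depends only on the earlier outcomes, and its second is a power of $p$. Multiplying over epochs proves $k$-secrecy.

For $\pi',\pi\in\mathcal F$ define $\delta(\pi'):=L(\pi')-\min_{\mathcal F}L$ and
$$W_1:=\sum_{c,v,a}\rho(c,v)\frac{\pi'(c,v,a)}{\pi(c,v,a)},\qquad W_2:=\sum_a\frac{q_{\pi'}(a)}{q_\pi(a)},\qquad W(\pi',\pi):=\frac{W_1+W_2}{2K}.$$

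**Lemma B.5.** *Given that epoch $m$ is not discarded, with probability at least $1-1/T^2$ we have*
$$|\hat L(\pi')-L(\pi')|\le\epsilon_m\big(1+W(\pi',\pi_m)\big)\qquad\forall\pi'\in\mathcal F.\tag{2}$$

**Lemma B.6.** *If none of epochs $1,\dots,m$ is discarded and all satisfy (2), then $\delta(\pi_{m+1})\le18\epsilon_m$.*

The probability that some epoch is discarded or violates (2) is at most $2T^{-2}\log_2T$, which contributes $\mathcal O(1)$ to the regret. Otherwise the first $n$ trials contribute at most
$$2+\sum_{m:\,2^m\le n}2^{m+1}\cdot18\epsilon_m=\mathcal O\big(\sqrt{Kn\Gamma}+MK\tau\ln T\big).\qquad∎$$

### B.3 Proof of Theorem 6.1

**Upper bounds.** If $\kappa=1$, contexts are independent of characteristics. Running EXP3 [3] separately for each context is then perfectly secret, and has regret $\mathcal O(\sqrt{NKT\ln K})$ against every policy. The other upper bounds follow from Theorems 4.2 and 5.1, and from playing a constant action.

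**Lower bounds.** Constant policies are fair, so the $\Omega(\sqrt T)$ bound for i.i.d. Bernoulli losses [3] applies to every entry.

For the remaining bounds, take $\mathcal U\subseteq\mathcal V$ such that the numbers $\omega_c:=\mu_c(\mathcal U)$ are not all equal. Such a set exists when $\kappa<1$. Let $\omega_-<\omega_+$ be their two smallest distinct values and $g:=\omega_+-\omega_-$. Choose $c^*$ with $\omega_{c^*}=\omega_-$. Let $p_-$ be the total probability of the groups with $\omega_c=\omega_-$, and put $p_+:=1-p_-$ and $p_0:=\min_cp(c)$.

For $|\theta|\le p_0/8$, let $E_\theta$ be the stationary environment with Bernoulli losses of the following means.

| | $a=1$ | $a\ne1$ |
|---|---|---|
| $v\in\mathcal U$ | $1/2-p_-/4$ | $1/2+\theta$ |
| $v\notin\mathcal U$ | $1/2+p_+/4$ | $1/2$ |

Call a trial *revealing* if $c_t=c^*$, $v_t\in\mathcal U$ and $a_t\ne1$, and let $N^*$ be the number of revealing trials. Let $\delta_\theta(\pi)$ be the excess loss of $\pi$ in $E_\theta$ over the best fair policy.

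**Lemma B.7.** *Let $\pi$ be fair, $q:=q_\pi(1)$ and $0<\epsilon\le p_0/8$. Then*
$$\delta_\theta(\pi)\ge\tfrac18\,\mathbb P_\pi[\text{revealing}],\qquad\delta_\epsilon(\pi)\ge\epsilon p_+(\omega_+-q),\qquad\delta_{-\epsilon}(\pi)\ge\epsilon p_+(q-\omega_-).$$
*Suppose also that $\mathbb P_\pi[v\in\mathcal U,a=1\mid c]=\min\{q,\omega_c\}$ for all $c$. Then $\pi$ is optimal in $E_\epsilon$ if $q=\omega_+$, and optimal in $E_{-\epsilon}$ if $q=\omega_-$.*

Consider an algorithm that is $1$-secret in stationary environments and has regret at most $R$ in each of them. Its average policy $\bar\pi_t(c,v,a):=\mathbb P[a_t=a\mid c_t=c,v_t=v]$ is fair, and $\mathbb E y_t=L(\bar\pi_t)$. Define
$$f:=\frac1T\sum_t\mathbb 1[a_t=1],\qquad\phi(\theta):=\mathbb E_\theta f.$$
Summing Lemma B.7 over the trials gives
$$\mathbb E_\theta N^*\le8R,\qquad 2R\ge\epsilon p_+T\big(g-\phi(\epsilon)+\phi(-\epsilon)\big).\tag{3}$$

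The learner may observe $\theta$ cheaply through other groups. The next lemma says that secrecy prevents it from using those observations.

**Lemma B.8.** *If the algorithm is $1$-secret in every environment, then $|\phi'(\theta)|\le\sqrt{5\,\mathbb E_\theta N^*}/p_0$.*

*Adversarial losses, $\kappa<1$.* We may take $R\ge1$. By (3) and Lemma B.8, $|\phi'|\le\sqrt{40R}/p_0$. For $\epsilon:=p_0g/(26\sqrt R)$ this gives $\phi(\epsilon)-\phi(-\epsilon)\le g/2$. Then (3) gives $2R\ge\epsilon p_0Tg/2$, so
$$R\ge(p_0^2g^2T/104)^{2/3}.$$

*Adversarial losses, $\kappa=0$.* Take $\mathcal U=\{v\}$, where $v$ is outside the support of some group. Then $\omega_-=0$ and $N^*=0$, so $\phi$ is constant. Taking $\epsilon=p_0/8$ in (3) gives $R\ge p_0^2gT/16$.

*Stationary losses, $\kappa=0$.* Use the same $\mathcal U$ and $\epsilon$. By $k$-secrecy, the distribution of $(a_1,\dots,a_k)$ equals its distribution given $c_1=\dots=c_k=c^*$. Under this condition no context in $\mathcal U$ occurs in those trials, so the distribution does not depend on $\theta$. Sum the last two inequalities of Lemma B.7 over the first $k$ trials. Later trials have non-negative regret because $\bar\pi_t$ is fair. Hence $R\ge p_0^2gk/16$. ∎

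### B.4 Proof of Theorem 6.2

**Part (a).** Let $\mathcal C=\{0,1\}$ with $p$ uniform, $\mathcal V=\{0,1\}\times\{-1,1\}^J$ and $\mathcal U=\{1\}\times\{-1,1\}^J$. The second component $x$ of the context is uniform, and independent of the first component and the characteristic. Set $\omega_0=\kappa/2$ and $\omega_1=1-\kappa/2$. Then the overlap is $\kappa$, $c^*=0$, $p_+=1/2$ and $g\ge1/2$.

Let $I:=\lfloor(K-1)/2\rfloor$, and name $2I$ of the actions other than $1$ by the pairs $(i,\sigma)\in[I]\times\{-1,1\}$. The experts are:

- the constant functions;
- an expert $e_0$ that plays action $1$ exactly on $\mathcal U$;
- for each $(i,j)\in[I]\times[J]$, the expert $e_{ij}$ that plays $(i,x_j)$.

Thus $\Phi=\Theta(\ln J)$.

Take $\epsilon\le1/40$. Obtain $E^{ij}$ from $E_\epsilon$ by adding $-2\epsilon\sigma x_j$ to the mean loss of each action $(i,\sigma)$ on $\mathcal U$.

By Lemma B.7, an optimal fair policy in $E_\epsilon$ uses $e_0$ for group $1$ and mixes $e_0$ with the constant $1$ for group $0$. It lies in $\mathcal F$, so the bound $\mathbb E_\epsilon N^*\le8R$ still holds.

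Every mean loss in $E^{ij}$ is at least its value in $E_{-\epsilon}$. Consider the fair policy that uses $e_0$ for group $0$ and mixes $e_0$ with $e_{ij}$ for group $1$. Its loss in $E^{ij}$ equals the optimal fair loss in $E_{-\epsilon}$. So the regret in $E^{ij}$ is at least $\sum_t\delta_{-\epsilon}(\bar\pi_t)$. As in (3), for every $i$ we get
$$2R\ge\frac{\epsilon T}2\Big(\frac12-\Big(\mathbb E_\epsilon f-\frac1J\sum_j\mathbb E^{ij}f\Big)\Big).\tag{4}$$

**Lemma B.9.** *Suppose an algorithm is perfectly secret in every environment. Run it with Bernoulli losses whose means on trial $t$ are given by a function $\ell_t^{c_t}$ that depends on the characteristic. Its actions have the same distribution as in the Bernoulli environment with means $\sum_cp(c)\ell_t^c$.*

Call a trial *$i$-revealing* if it is revealing and its action is $(i,\sigma)$ for some $\sigma$.

**Lemma B.10.** *Fix $i$ and $0<\zeta\le1/10$. Consider runs $0,1,\dots,J$ of an algorithm, either all unconditioned or all conditioned on $c_1=\dots=c_T=0$. Run $0$ uses $E_\epsilon$. Run $j$ differs only in that the mean loss on $i$-revealing trials is shifted by $-\zeta\sigma x_j$. If the expected number of $i$-revealing trials in run $0$ is at most $(\ln J)/(80\zeta^2)$, then*
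$$\mathbb E_{(0)}f-\frac1J\sum_j\mathbb E_{(j)}f\le\frac14.$$

For stationary losses, take $\epsilon=\min\{1/40,\sqrt{I\ln J/(160\kappa T)}\}$. Perfect secrecy lets us compute every expectation in (4) given that all characteristics are $0$. Under this condition the expected number of contexts in $\mathcal U$ is $\kappa T/2$. So, for some $i$, the expected number of $i$-revealing trials is at most $\kappa T/(2I)$. Lemma B.10 applies with $\zeta=2\epsilon$, and (4) gives $R\ge\epsilon T/16$.

For adversarial losses, take $\epsilon=\min\{1/40,(I\ln J/(640T))^{1/3}\}$ and suppose that $R<\epsilon T/16$. By Lemma B.9, the distribution of the actions in $E^{ij}$ is unchanged if we double the shift for group $0$ and remove it for group $1$. Since $\mathbb E_\epsilon N^*\le8R$, for some $i$ the expected number of $i$-revealing trials is at most $\epsilon T/(2I)$. Lemma B.10 applies with $\zeta=4\epsilon$, and (4) gives $R\ge\epsilon T/16$, a contradiction. The stationary bound also applies to such an algorithm, which completes (a).

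**Part (b).** We use one more lemma.

**Lemma B.11.** *In the population of part (b), take two stationary environments that differ only at one pair $(d,a)$, and an algorithm that is $k$-secret in both. Fix a sequence of actions that contains $a$ at most $kM/16$ times. Its probability in either environment is at least $1-2\cdot5^{-k}$ times its probability in the other.*

Start with the environment in which action $1$ always has loss $1/2$ and all other actions have loss $1$. Let $n:=\min\{kM/16,T/2\}$. If $R>(K-1)n/4$ we are done. Otherwise some $a\ne1$ is played at most $n/2$ times in expectation, and hence at most $n$ times with probability at least $1/2$.

Change the loss of $a$ to $0$, one group at a time. By Lemma B.11, in the final environment $a$ is played at most $n$ times with probability at least $(1-2M5^{-k})/2\ge1/4$. Every other action has loss at least $1/2$, so the regret there is at least $T/16$. ∎

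### B.5 Proof of Theorem 6.3

Fix a stationary environment $\nu$ and a sequence of actions $\mathbf a$. Each $\mathbb P[\mathbf a\mid c_t=d]$ is a polynomial in $p$ and the $\mu_c$. So the identities $\mathbb P[\mathbf a\mid c_t=d]=\mathbb P[\mathbf a\mid c_t=d']$ extend from the open set to all distributions $p$ and $\mu_c$.

The derivative of $\mathbb P[\mathbf a]$, as mass in $p$ moves from $d'$ to $d$, is
$$\sum_t\big(\mathbb P[\mathbf a\mid c_t=d]-\mathbb P[\mathbf a\mid c_t=d']\big)=0.$$
Hence $\mathbb P[\mathbf a]$ does not depend on $p$. Concentrating $p$ on $d$ shows that it is a function of $(\mu_d,\nu)$ alone. This holds for two different values of $d$, so it is a function of $\nu$ alone. Concentrating $\mu_d$ on $v$ shows that it is a function of $\nu(v,\circ)$ alone. This holds for two different values of $v$, so it is constant.

Thus some action is played at most $T/2$ times in expectation in every stationary environment. Give it loss $0$ and give every other action loss $1$. ∎

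## C Proofs of Lemmas

### C.1 Lemma B.1

We have $s(v)\le\gamma\bar\mu(v)/\mu_{c_t}(v)\le1/8$, so step 1 is valid. It picks each triple $(d,v,a)\in\mathcal Z$ with overall probability $\gamma P(d,v,a)$. A probe with action $a$ therefore has probability $z(a)$, and
$$\sum_aw(a)=1-\sum_az(a)=\sum_au(a).$$
Step 2 keeps $a$ with overall probability $\min\{u(a),w(a)\}$. The remaining mass is $\sum_a(w(a)-u(a))_+=\sum_a(u(a)-w(a))_+$, so it redraws $a$ with probability $(u(a)-w(a))_+$. These add to $u(a)$, which proves (i).

Fairness gives $w\le q$, and so $w-u\le z$. A redraw thus has probability at most $\sum_az(a)$, which proves (ii).

The probabilities in step 3 sum to $(\gamma q(a_t)-z(a_t))/u(a_t)\le1$. Since $z\le\gamma q$, we have $u\ge(1-\gamma)w$ and $r\ge7/8$. The probability in step 4 is therefore at most $32/49$. Multiplying it by $\mu_{c_t}(v)(1-s(v))\pi_t(c_t,v,a)r(a)$ proves (iii).

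### C.2 Lemma B.2

We claim that, given $\mathcal G_{t-1}$, the records held at the start of trial $t$ are independent, and that a record in cell $\mathcal Y$ has $(d,v,a)\sim P(\circ\mid\mathcal Y)$ and $y\sim\nu(v,a)$. For a singleton, $P(\circ\mid\mathcal Y)$ means the point mass. The claim is vacuous in plain mode and for $t=1$.

Assume it for trial $t$, and condition on $\mathcal G_{t-1}$ and $c_t$. The random choices of the trial use only the lengths of the queues, so they are independent of the records held. A withdrawal reveals one record and leaves the distribution of the others unchanged.

Suppose a record is stored in $\mathcal Y$. By Lemma B.1(iii) its triple has distribution $P(\circ\mid\mathcal Y)$. The cell determines the action, and the choice in step 3 depends on the new record only through that action. No choice depends on its loss. So $\mathcal G_t$ carries no further information about the new record.

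A change of policy does not alter $P(\circ\mid\mathcal Y)$ in fine mode, and empties the queues in coarse mode. This proves the claim for trial $t+1$.

Now each triple in $\mathcal Z$ is fed by a probe with probability $\gamma P$. By Lemma B.1(i), each cell outside $\mathcal Z$ is picked in step 3 with probability $\gamma P(\mathcal Y)$. By the claim, its triples are also fed with probability $\gamma P$. In both cases the loss has the required distribution and the action in the record is $a_t$. Finally $\mathbb P[a_t=a]=z(a)+u(a)=q(a)$, so the probability that $a_t=a$ and nothing is fed is $(1-\gamma)q(a)$.

### C.3 Lemma B.3

A probe has probability $\gamma P(\mathcal Z)$, which equals $\gamma$ in plain mode. For the other modes, let $l(\mathcal Y)$ be the length of a queue and $\Psi:=\sum_{\mathcal Y}2^{-l(\mathcal Y)}$.

Condition on $\mathcal G_{t-1}$ and average over $c_t$. A record is stored in $\mathcal Y$ with probability $P(\mathcal Y)/2$. If its queue is empty, its term in $\Psi$ has expected change $-P(\mathcal Y)/4$. Otherwise the change is at most
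$$2^{-l(\mathcal Y)}\big(\mathbb 1[\text{withdrawal from }\mathcal Y]-\tfrac12\mathbb 1[\text{store to }\mathcal Y]\big),$$
whose expectation is $2^{-l(\mathcal Y)}P(\mathcal Y)(\gamma-1/4)\le0$.

So, apart from emptying, $\Psi$ falls in expectation by at least $\mathbb P[\text{probe}]/(4\gamma)$ on each trial. It is non-negative and starts at the number of cells, and each emptying raises it by at most that number. Summing over the trials gives the result.

### C.4 Lemma B.4

The trials of the epoch are i.i.d. and $\pi_m$ is fair. Given the actions, the characteristics are therefore i.i.d. from $p$. Condition on the actions. They determine whether step 1 discards the epoch and, if it does not, they determine the blocks.

For a heavy pair, $nq(a)\ge6k$, and so $h_a\ge nq(a)/(12k)$ and $p(d)h_a\ge8\ln(MKQ)$. By the Chernoff bound, a block misses this pair's quota with probability at most $e^{-p(d)h_a/8}\le1/(MKQ)$. Hence $\beta\le1/Q$. The blocks are disjoint, so the labels are independent and uniform on $\mathbb F_Q$.

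Take a set $S$ of at most $k$ trials, and let $\mathcal I$ be the set of blocks that meet $S$. The labels outside $\mathcal I$ are uniform and independent of $\big((c_t)_{t\in S},(X_i)_{i\in\mathcal I}\big)$. The gate is unchanged if we add the values of a polynomial of degree less than $k$ to the labels. By interpolation, such a polynomial can take any prescribed values on $\mathcal I$, and adding it leaves the other labels uniform. So the probability of passing the gate is the same for all values of $(X_i)_{i\in\mathcal I}$. The gate is therefore independent of $(c_t)_{t\in S}$.

Now condition also on all characteristics and labels. This determines which trials are released. Their observations are independent, with the stated distributions. Neither these distributions nor the sizes $n_{d,a}$ depend on the characteristics or labels. The whole outcome is thus independent of $(c_t)_{t\in S}$.

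Since $3kh_a\le nq(a)/2$, step 1 discards with probability at most $Ke^{-\tau/8}\le1/Q$. A union bound over polynomials and sets of $2k$ positions shows that the gate discards with probability at most $Q^k2^{3k}Q^{-2k}\le8/Q$. The total is at most $9/Q\le1/T^2$.

### C.5 Lemma B.5

Here $W_1$ and $W_2$ are evaluated at $(\pi',\pi_m)$. The bound on $h_a$ in C.4 gives $n_{d,a}\ge np(d)q(a)/24$.

First let $\pi'$ use a single expert for each group. Then $\hat L(\pi')$ is a sum of independent terms $Y_i\in[0,B]$, where $B:=24/(n\lambda)$, and $\sum_i\mathbb EY_i^2\le24W_1/n$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E\exp\Big(\pm\sum_i(Y_i-\mathbb EY_i)/B\Big)\le\exp\Big(\sum_i\mathbb EY_i^2/B^2\Big).$$
So, with probability at least $1-2e^{-\Gamma}$,
$$|\hat L(\pi')-\mathbb E\hat L(\pi')|\le\lambda W_1+B\Gamma=\lambda W_1+24\sqrt{K\Gamma/n}.$$
There are $e^\Phi$ such policies, so this holds for all of them with probability at least $1-1/T^2$. As $\hat L$ and $W_1$ are linear in $\pi'$, it then holds for all their mixtures, which include $\mathcal F$.

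For $\pi'\in\mathcal F$ the bias has two sources. The shift by $\lambda$ contributes at most $\lambda W_1$. The omitted pairs contribute at most
$$\sum_{(d,a)\text{ not heavy}}p(d)q_{\pi'}(a)\le\frac{M\tau}nW_2.$$
The total error is at most $24\sqrt{K\Gamma/n}+2\lambda W_1+M\tau W_2/n$. Both $2\lambda$ and $M\tau/n$ are at most $\epsilon_m/(2K)$, which gives (2).

### C.6 Lemma B.6

The set $\mathcal F$ is convex and compact, and $D$ is lower semicontinuous and finite at the uniform policy. So each minimiser exists, and is positive on the support of $\rho$.

We show by induction that
$$W(\pi',\pi_m)\le2+\delta(\pi')/(3\epsilon_m)\qquad\forall\pi'\in\mathcal F.\tag{5}$$
For $m=1$ the left side equals $1$. Given (5), the error in (2) is at most $3\epsilon_m+\delta(\pi')/3$.

The derivative of $D$ at $\pi$ in the direction $\pi'-\pi$ is $1-W(\pi',\pi)$. The optimality of $\pi_{m+1}$ therefore gives
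$$\hat L(\pi_{m+1})+6\epsilon_mW(\pi',\pi_{m+1})\le\hat L(\pi')+6\epsilon_m.$$
Applying the error bound to both policies yields
$$\tfrac23\delta(\pi_{m+1})+6\epsilon_mW(\pi',\pi_{m+1})\le\tfrac43\delta(\pi')+12\epsilon_m.$$
Dropping the first term and using $\epsilon_{m+1}\le\epsilon_m$ gives (5) for $m+1$. Dropping the second term and taking $\pi'$ optimal gives $\delta(\pi_{m+1})\le18\epsilon_m$.

### C.7 Lemma B.7

Let $\alpha_c:=\mathbb P_\pi[v\in\mathcal U,a=1\mid c]\le\min\{q,\omega_c\}$. Up to a constant that does not depend on $\pi$, the loss of $\pi$ is
$$\frac{p_+q}4-\Big(\frac14+\theta\Big)\sum_cp(c)\alpha_c.$$
Let $G(q)$ be this expression with each $\alpha_c$ replaced by $\min\{q,\omega_c\}$. For each $q$ the value $G(q)$ is attained, by giving action $1$ to contexts in $\mathcal U$ first.

The function $G$ is convex and piecewise linear. Its slope is:

- $-p_-/4-\theta\le-p(c^*)/8$ below $\omega_-$;
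- $-\theta p_+$ between $\omega_-$ and $\omega_+$;
- at least $p_0/4-|\theta|>0$ above $\omega_+$.

So $G$ is minimised at $\omega_+$ if $\theta\ge0$ and at $\omega_-$ if $\theta\le0$. This proves the optimality claim. A convex function lies above the extension of each of its linear pieces, which gives the second and third inequalities.

For the first, the slope below $\omega_-$ and the bound $1/4+\theta\ge1/8$ give
$$\delta_\theta(\pi)\ge\frac{p(c^*)}8\big((\omega_--q)_++\min\{q,\omega_-\}-\alpha_{c^*}\big)=\frac{p(c^*)}8(\omega_--\alpha_{c^*}).$$
The right side is $\mathbb P_\pi[\text{revealing}]/8$.

### C.8 Lemma B.8

Give each trial its own parameter $\theta_t$. For all values of these parameters, $1$-secrecy gives
$$\mathbb Ef=\mathbb E\big[f\,\mathbb 1[c_t=c^*]\big]/p(c^*).$$
Differentiate this in $\theta_t$ and then set all parameters to $\theta$. The derivative of the log-likelihood is $\mathbb 1[v_t\in\mathcal U,a_t\ne1]\,\xi_t$, where
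$$\xi_t:=\frac{y_t-1/2-\theta}{1/4-\theta^2}.$$
Summing the partial derivatives gives
$$\phi'(\theta)=\frac1{p(c^*)}\,\mathbb E_\theta\Big[f\sum_t\mathbb 1[t\text{ is revealing}]\,\xi_t\Big].$$
On a revealing trial, given everything before $y_t$, the variable $\xi_t$ has mean $0$ and variance $1/(1/4-\theta^2)\le5$. The sum therefore has second moment at most $5\,\mathbb E_\theta N^*$. Since $0\le f\le1$, the Cauchy–Schwarz inequality completes the proof.

### C.9 Lemma B.9

Let $\Pi(\ell_1,\dots,\ell_T)$ be the distribution of the actions in the Bernoulli environment with these means. It is affine in each $\ell_t$, because exactly one loss is observed on trial $t$. By perfect secrecy it is also the distribution given any sequence of characteristics.

Given $(c_1,\dots,c_T)$, the modified run therefore has action distribution $\Pi(\ell_1^{c_1},\dots,\ell_T^{c_T})$. The characteristics are independent, so averaging over them one at a time gives the result.

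### C.10 Lemma B.10

All expectations below are in run $0$. Let $n:=\lfloor(\ln J)/(10\zeta^2)\rfloor$. By Markov's inequality, more than $n$ trials are $i$-revealing with probability at most $1/8$.

Let $\Lambda_{j,t}$ be the product of $1-\zeta\sigma_sx_{s,j}\xi_s$ over the trials $s\le t$ that are among the first $n$ $i$-revealing trials. Here $a_s=(i,\sigma_s)$, and $\xi_s$ is as in C.8 with $\theta=\epsilon$. This is a non-negative martingale with mean $1$. If there are at most $n$ $i$-revealing trials, then $\Lambda_{j,T}$ is the likelihood ratio of run $j$ to run $0$.

Dividing $\Lambda_{j,t}^2$ by $1+5\zeta^2$ once for each factor gives a supermartingale. Hence
$$\mathbb E\Lambda_{j,t}^2\le(1+5\zeta^2)^n\le\sqrt J.$$

Let $\bar\Lambda_t:=J^{-1}\sum_j\Lambda_{j,t}$. To bound its squared increment, we average over $y_t$ and then drop the condition that trial $t$ contributes a factor. The signs $x_{t,j}$ are independent of each other and of the past, so
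$$\mathbb E(\bar\Lambda_t-\bar\Lambda_{t-1})^2\le5\zeta^2\,\mathbb E\Big(\frac1J\sum_j\Lambda_{j,t-1}x_{t,j}\Big)^2\le\frac{5\zeta^2}{\sqrt J}.$$
As $J\ge T^2$, summing gives $\mathbb E(\bar\Lambda_T-1)^2\le1/20$. Therefore
$$\mathbb E(1-\bar\Lambda_T)_+=\tfrac12\mathbb E|1-\bar\Lambda_T|\le1/8.$$

Since $0\le f\le1$, histories with at most $n$ $i$-revealing trials contribute at most $1/8$ to the difference in the lemma. The remaining histories contribute at most their probability in run $0$, which is at most $1/8$.

### C.11 Lemma B.11

Let $\mathbf a$ be the sequence, $A$ the set of trials on which it plays $a$, and $\mathcal E$ the event that $c_t\ne d$ for all $t\in A$. If $\mathbf a$ is played and $\mathcal E$ holds, the altered loss is never observed. So $\mathbb P[\mathbf a,\mathcal E]$ is the same in both environments.

By $k$-secrecy, any $k$ characteristics are independent and uniform given $\mathbf a$. The Bonferroni inequalities then place both $\mathbb P[\mathcal E\mid\mathbf a]$ and $(1-1/M)^{|A|}$ between the same inclusion–exclusion sums of orders $k-1$ and $k$. They therefore differ by at most
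$$\binom{|A|}kM^{-k}\le(e/16)^k.$$
Also $(1-1/M)^{|A|}\ge4^{-k/16}$, and $4^{1/16}e/16<1/5$. So, in each environment,
$$(1-5^{-k})\,\mathbb P[\mathbf a]\le\frac{\mathbb P[\mathbf a,\mathcal E]}{(1-1/M)^{|A|}}\le(1+5^{-k})\,\mathbb P[\mathbf a].$$
This also holds when $\mathbb P[\mathbf a]=0$. The middle expression is common to the two environments, and $(1-5^{-k})/(1+5^{-k})\ge1-2\cdot5^{-k}$, which gives the result.
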